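# Fastest Mixing at the Planar Ising Critical Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest relaxation time of a reversible Markov chain that flips one spin at a time. For the critical Ising model on an $L\times L$ box or torus, we prove that this optimum is smaller than the relaxation time of the Glauber dynamics by a power of $L$. With worst-case boundary conditions, the dynamical critical exponent drops by at least $4/17$. We also solve the continuous-time version of the problem, in which only the mean jump rate is constrained, for every strictly positive FKG measure: the optimum is exactly half the variance of the magnetization. Finally, assuming a weak but unproved form of dynamic scaling, we show that the discrete-time optimum at the planar critical point has order $L^{15/4}$.

## 1 Introduction

Spin systems are commonly sampled with Markov chains that change one spin at a time, and such chains slow down at a critical point. For the critical Ising model on an $L\times L$ grid, the Glauber dynamics is expected to relax in about $L^z$ sweeps, a sweep being $L^2$ steps. Lubetzky and Sly [LS12] proved that the dynamical exponent $z$ is finite. Masaoka, Soejima and Watanabe [MSW25] proved that $z\ge2$, and simulations give $z\approx2.17$ [NB00]. All reversible rules with flip rates bounded above and below have the same exponent. This leaves open whether the exponent is forced by the single-spin moves themselves or only by the usual choice of probabilities.

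The question is an instance of the fastest mixing problem of Boyd, Diaconis and Xiao [BDX04], which asks for the best reversible chain with a given graph of moves and a given stationary distribution. Roch [R05] characterized the optimum through Euclidean embeddings and brought the problem to spin systems. He improved the known upper bound for the Ising model on a tree by updating different sites at different rates, and he noted that his method gains essentially nothing on the square grid. On the torus no choice of site rates can help, because the spectral gap is a concave, translation-invariant function of the rates. Any improvement there must choose the site according to the current configuration.

Later work has mostly concerned general graphs, where the optimum is related to vertex expansion by Cheeger inequalities [OZ22, JPV22, KLT22]. Those inequalities lose a square, which is too much to decide whether the critical Glauber dynamics can be beaten. Here we show that it can be, by a power of $L$.

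### 1.1 Our results

Write $\tau_2(P_U)$ for the relaxation time of the discrete-time Glauber dynamics, and $\tau_2^\star$ for the smallest relaxation time of a reversible single-flip chain with the same stationary distribution.

**Theorem 1.** *Consider the Ising model on the square lattice at the critical temperature.*

*(a) There are absolute constants $c,C>0$ such that, on the $L\times L$ torus and on the $L\times L$ box with any boundary condition,*
$$\tau_2^\star\le CL^{-c}\,\tau_2(P_U).$$

*(b) With maxima taken over boundary conditions on the $L\times L$ box, let*
$$z=\limsup_{L\to\infty}\frac{\log\max \tau_2(P_U)}{\log L}-2,\qquad z^\star=\limsup_{L\to\infty}\frac{\log\max \tau_2^\star}{\log L}-2 .$$
*Then $7/4\le z^\star\le z-4/17$.*

If the numerical value of $z$ is correct, then $z^\star<1.94$. This is below the barrier $2$ that applies to all the usual rules.

Sun et al. [SBXD06] introduced a continuous-time version of the problem, in which only the stationary mean of the jump rate is constrained. Let $\tau_2^\circ$ be the optimal relaxation time when this mean is at most $1$, and let $M$ be the sum of the spins.

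**Theorem 2.** *For every strictly positive measure on $\{-1,+1\}^V$ satisfying the FKG lattice condition,*
$$\tau_2^\circ=\tfrac12\operatorname{Var}(M).$$

We give a formula for an optimal process. The theorem covers the ferromagnetic Ising model on every finite graph, at every positive temperature and with arbitrary fields. At the planar critical point it gives the order $L^{15/4}$, that is, the exponent $7/4$.

Our last result says that the discrete-time optimum has the same order, under a hypothesis. Hypothesis DS($s$), stated in Section 2.2, asks that the dynamics which resamples blocks of size $\ell$ in a box of size $L$ relax in time $O((L/\ell)^s)$.

**Theorem 3.** *Assume DS($s$) for some $s<15/4$. Then $\tau_2^\star$ has order $L^{15/4}$ for the critical Ising model on the $L\times L$ torus, and on the $L\times L$ box with any boundary condition.*

The hypothesis holds for some finite $s$, and dynamic scaling predicts it for all $s>z\approx2.17$. We do not prove it for any $s<15/4$. Some such bound is necessary: by [R05, Proposition 3], $\tau_2(P_U)=O(L^2\tau_2^\star)$, so the conclusion of Theorem 3 forces $z\le15/4$. Theorems 1 and 2 are unconditional.

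The proofs start from a Laplacian on the edges of the hypercube whose inverse has nonnegative entries under the FKG condition. It is a discrete analogue of the operator used by Helffer and Sjöstrand [HS94] for continuous spins. It gives Theorem 2 directly. It also bounds $\tau_2^\star$ by the second moment of the total flow through a configuration.

We estimate that moment block by block. In a block of size $\ell$, the flow is controlled by its divergence and by the fluctuations of the magnetization. The fluctuations cost a factor $\ell^{7/4}$, while a smooth cutoff gains a factor $\ell^{2}$. The difference between these exponents produces the speedup.

### 1.2 Organization of the paper

Section 2 fixes notation and collects equilibrium estimates. Section 3 gives the lower bounds. Section 4 gives upper bounds for general FKG measures and proves Theorem 2. Section 5 treats the critical planar model and proves Theorems 1 and 3.

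## 2 Preliminaries

### 2.1 Setting

Let $V$ be a finite set and let $\pi>0$ be a probability measure on $\{-1,+1\}^V$. Throughout, $\pi$ satisfies the FKG lattice condition
$$\pi(\sigma\vee\eta)\,\pi(\sigma\wedge\eta)\ge\pi(\sigma)\,\pi(\eta).$$
Functions of $\sigma$, scalar or vector valued, carry the $L^2(\pi)$ norm. For $B\subseteq V$, let $\pi_B$ be conditional expectation given the spins outside $B$, and put $h_B=1-\pi_B$. The operator $\pi_B$ maps increasing functions to increasing functions.

An edge $e$ of the hypercube has a lower end $e^-$ and an upper end $e^+$. Set
$$df(e)=f(e^+)-f(e^-),\qquad Sf(e)=f(e^+)+f(e^-).$$
A reversible single-flip chain is specified by the weights $Q(e)=\pi(e^-)P(e^-,e^+)\ge0$. Its relaxation time is the least $\tau$ such that
$$\operatorname{Var}(f)\le\tau\sum_eQ(e)\,df(e)^2\quad\text{for all }f.$$
We define $\tau_2^\star$ by minimizing over all $Q$ with $\sum_{e\ni\sigma}Q(e)\le\pi(\sigma)$ for every $\sigma$. We define $\tau_2^\circ$ by minimizing under the single constraint $2\sum_eQ(e)\le1$. Thus $\tau_2^\circ\le\tau_2^\star$.

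Call $(\Psi,w)$ *admissible* if $\Psi$ maps configurations into a Euclidean space, $w$ is a nonnegative function, and $|d\Psi|^2\le Sw$ on every edge.

**Proposition 1** ([R05, Proposition 1]). *Every admissible pair satisfies $\|\Psi-\pi(\Psi)\|^2\le\tau_2^\star\,\pi(w)$. Equality holds for some pair with $\pi(w)=1$.*

### 2.2 The critical planar model

We work at $\beta_c=\frac12\log(1+\sqrt2)$ and use $\ell^\infty$ distances. A *box* is a rectangle in $\mathbb Z^2$ together with a boundary condition taking values in $\{-1,0,+1\}$, where $0$ means free. An *$L$-square* is an $L\times L$ box or the $L\times L$ torus. Conditioning on the spins outside a sub-rectangle produces a box. Constants in $\lesssim$ and $\asymp$ never depend on $L$, on block sizes, or on boundary conditions.

Besides the standard correlation inequalities and the Edwards–Sokal coupling [G06], we use three facts.

* **(F1)** In infinite volume, $\langle\sigma_u\sigma_v\rangle\asymp(1+|u-v|)^{-1/4}$ [W66, DHN11].
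* **(F2)** For a ferromagnetic Ising model on any finite graph with arbitrary external fields, $\operatorname{Cov}(\sigma_u,\sigma_v)$ is at most its value at zero field [DSS23, Corollary 1.3].
* **(F3)** In the critical FK-Ising model, a square annulus with radii $r$ and $2r$ has no open crossing from inside to outside with probability at least an absolute constant, under any boundary condition [DHN11].

Suppose $0\le\psi\le m$ and $\psi$ is supported in a square of side $r$. By (F2), Griffiths' inequality and (F1), in any box and with any additional fields,
$$\operatorname{Var}\Big(\sum_v\psi(v)\sigma_v\Big)\lesssim m^2r^{15/4}.\tag{1}$$

The next statement is a ratio version of the spatial mixing estimate in [LS12].

**Proposition 2.** *Let $\pi$ be the critical Ising measure, with arbitrary fields, on a subset $V$ of the $L\times L$ grid or torus. Let $W,Z\subset V$ be at distance at least $\varepsilon L>0$, and put*
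$$k(\xi,\zeta)=\frac{\pi(\sigma_W=\xi,\ \sigma_Z=\zeta)}{\pi(\sigma_W=\xi)\,\pi(\sigma_Z=\zeta)}.$$
*There is $C=C(\varepsilon)$ such that $C^{-1}\le k\le C$, and each $k(\cdot,\zeta)$ is a difference of two increasing functions with values in $[0,C]$.*

**Proof:** Let $p(\xi,\zeta)$ be the joint law. Write $\pm$ for the constant configurations and set
$$\kappa=\frac{p(+,+)\,p(-,-)}{p(+,-)\,p(-,+)}.$$
We first bound $\kappa$. Contract each of $W$ and $Z$ to one vertex. Fields at these two vertices do not change $\kappa$. Choose them so that both contracted spins have mean zero. Their covariance is then $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. By (F2), this is at most the probability that $W$ is joined to $Z$ in the zero-field FK model with each set wired.

If $\varepsilon L<100$, there are finitely many cases, and in each the probability is below $1$. Otherwise take annuli with radii $r=\lfloor\varepsilon L/20\rfloor$ and $2r$, centered on a grid of mesh $r$, and keep those that lie, together with their interiors, outside $W\cup Z$. There are $O(\varepsilon^{-2})$ of them, and every path from $W$ to $Z$ crosses one. By (F3), monotonicity and FKG, the connection probability is at most $1-c(\varepsilon)$. So $\kappa\le C(\varepsilon)$.

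Marginals inherit the FKG lattice condition. Hence
$$\rho(\xi,\zeta)=\frac{p(\xi,\zeta)\,p(-,-)}{p(\xi,-)\,p(-,\zeta)}$$
is increasing in both arguments and takes values in $[1,\kappa]$. Write $p(\xi,\zeta)=a(\xi)b(\zeta)\rho(\xi,\zeta)/\bar\rho$, where $a$ and $b$ are probability vectors. Let $\rho_1(\xi)$ and $\rho_2(\zeta)$ be the averages of $\rho$ under $b$ and $a$ respectively. Then $\bar\rho,\rho_1,\rho_2\in[1,\kappa]$, the function $\rho_1$ is increasing, and
$$k=\frac{\bar\rho\,\rho}{\rho_1\rho_2}=\frac{\bar\rho}{\rho_2}\,\rho-\frac{\bar\rho}{\rho_2}\,\rho\Big(1-\frac1{\rho_1}\Big).$$
Both claims follow with $C=\kappa^2$. $\blacksquare$

Put $A=V\setminus W$ and $B=V\setminus Z$. Expanding $\langle f-h_Af,\,f-h_Bf\rangle$ gives
$$\|f\|^2\le\tfrac32\big(\|h_Af\|^2+\|h_Bf\|^2\big)+\langle\pi_Af,\pi_Bf\rangle.\tag{2}$$
Since $k\ge C^{-1}$, the law of $(\sigma_W,\sigma_Z)$ is a mixture that gives weight $C^{-1}$ to the product of its marginals. For centered $f$, the last term in (2) is therefore at most $(1-C^{-1})\|f\|^2$. Thus
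$$\operatorname{Var}(f)\le C'(\varepsilon)\big(\|h_Af\|^2+\|h_Bf\|^2\big).\tag{3}$$

We record two consequences. On the torus, apply (3) first to two opposite columns and then to two opposite rows. This gives
$$\operatorname{Var}(f)\lesssim\sum_B\|h_Bf\|^2,\tag{4}$$
where the sum is over four $(L-1)\times(L-1)$ rectangles.

In a box with sides at most $L$, we can iterate (3) as in [LS12], shrinking the sides by a factor of about $2/3$ in each round. Each round costs a constant factor. Continuing down to single sites gives, for an absolute constant $s_0>0$,
$$\operatorname{Var}(f)\lesssim L^{s_0}\sum_v\|h_{\{v\}}f\|^2.\tag{5}$$
Stopping when the sides are at most $\ell$ proves the following hypothesis for some finite $s$.

**Definition 1.** *Hypothesis DS($s$)* states that for all integers $1\le\ell\le L$, all boxes $V$ with sides at most $L$, and all $f$,
$$\operatorname{Var}(f)\lesssim(L/\ell)^s\sum_{i\in\mathbb Z^2}\|h_{B_i}f\|^2,\qquad B_i=V\cap\big(\ell i+[0,2\ell)^2\big).$$

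## 3 Lower bounds

The lower bounds come from testing against the magnetization. This is the classical argument for critical slowing down [H73, LS12].

**Proposition 3.** *We always have $\tau_2^\star\ge\tau_2^\circ\ge\frac12\operatorname{Var}(M)$. On every $L$-square, $\operatorname{Var}(M)\asymp L^{15/4}$.*

**Proof:** Since $dM=2$, every feasible $Q$ satisfies $\sum_eQ(e)\,dM(e)^2\le2$. This proves the first claim. The upper bound on the variance follows from (1) and (4).

For the lower bound, let $W\subset B$ be central squares with sides $\lfloor L/4\rfloor$ and $\lfloor L/2\rfloor$. By Proposition 2, the conditional laws of $\sigma_W$ given the spins outside $B$ are all within constant factors of each other. The infinite-volume law of $\sigma_W$ is a mixture of them. So (F1) gives $\operatorname{Var}(\sum_{v\in W}\sigma_v)\gtrsim L^{15/4}$. All spin covariances are nonnegative, so $\operatorname{Var}(M)$ is at least as large. $\blacksquare$

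## 4 Upper bounds

In this section $\pi$ is any strictly positive FKG measure.

### 4.1 A Laplacian on edges

A *form* is a function $\omega$ on the edges of the hypercube. Let $\sigma^v$ be $\sigma$ flipped at $v$, and let $\omega_v(\sigma)$ be the value of $\omega$ on the edge $\{\sigma,\sigma^v\}$. Thus $\omega_v$ does not depend on $\sigma_v$. Write $\nabla_vf=(df)_v$. Put
$$q(e)=\sqrt{\pi(e^-)\pi(e^+)},\qquad c_v(\sigma)=\sqrt{\pi(\sigma^v)/\pi(\sigma)},$$
and give forms the inner product $\langle\omega,\omega'\rangle=\sum_eq(e)\omega(e)\omega'(e)$. The adjoints of $d$ and $S$ are
$$\delta\omega=\sum_v\sigma_vc_v\omega_v,\qquad S^*\omega=\sum_vc_v\omega_v.\tag{6}$$
If $\omega\ge0$, then $q\omega$ is an upward flow. Relative to $\pi$, its net inflow at a configuration is $\delta\omega$ and its total traffic there is $S^*\omega$.

Let $H=\delta d$. Then $-H$ generates the dynamics with flip rates $c_v$. Let $\gamma$ be its spectral gap.

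Consider a two-dimensional face $F$ with directions $\{u,v\}$. Let $\pi_{ab}$ be the mass of its corner with $(\sigma_u,\sigma_v)=(a,b)$, and put
$$m_F=\sqrt{\pi_{+-}\pi_{-+}},\qquad m'_F=\sqrt{\pi_{++}\pi_{--}}.$$
The FKG condition gives $m'_F\ge m_F$. Define a quadratic form and a self-adjoint operator $\Delta$ by
$$\mathcal D(\omega)=\langle\omega,\Delta\omega\rangle=\|\delta\omega\|^2+\sum_Fm_F(\nabla_u\omega_v-\nabla_v\omega_u)^2.\tag{7}$$

**Proposition 4.** *The operator $\Delta$ is positive definite. Its inverse $G$ has nonnegative entries and a positive diagonal. For all $f$ and $\omega$,*
$$G\,df=dH^{-1}(f-\pi(f)),\qquad \operatorname{Var}(f)=\langle df,G\,df\rangle,\qquad \gamma\|\omega\|^2\le\mathcal D(\omega).$$

**Proof:** If $\mathcal D(\omega)=0$, then $\omega$ has zero circulation around every face, so $\omega=df$ for some $f$. Also $\delta df=0$, so $\omega=0$. Thus $\Delta$ is positive definite.

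On a face $F$, let $\omega_u^b$ be the value on the $u$-edge with $\sigma_v=b$, and define $\omega_v^a$ in the same way. At the corner $(a,b)$ we have $\pi c_uc_v=\sqrt{\pi_{-a,b}\,\pi_{a,-b}}$. This equals $m_F$ if $a=b$, and $m'_F$ otherwise. So $F$ contributes
$$2m_F\,\nabla_u\omega_v\,\nabla_v\omega_u-2(m'_F-m_F)(\omega_u^+\omega_v^-+\omega_u^-\omega_v^+)$$
to the cross terms of $\|\delta\omega\|^2$. The first term cancels against the square in (7). Therefore
$$\mathcal D(\omega)=\sum_v\|c_v\omega_v\|^2+\sum_{(u,v):\,u\ne v}K(u,v)-\sum_{\{u,v\}}I(u,v),\tag{8}$$
where, with sums over the faces having directions $\{u,v\}$,
$$K(u,v)=\sum_Fm_F(\nabla_u\omega_v)^2,\qquad I(u,v)=2\sum_F(m'_F-m_F)(\omega_u^+\omega_v^-+\omega_u^-\omega_v^+).$$
By (8), every off-diagonal entry of $\Delta$ is nonpositive. For large $t$, the series $G=t^{-1}\sum_{j\ge0}(1-\Delta/t)^j$ converges and its terms are entrywise nonnegative. This proves the claims about the entries of $G$.

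Gradients have zero circulation, so $\Delta d=dH$. This gives the two identities. Taking adjoints gives $\delta\Delta=H\delta$.

Finally, by the Perron–Frobenius theorem for $G$, the least eigenvalue $\mu$ of $\Delta$ has an eigenvector $\omega\ge0$. The centered function $\delta\omega$ is nonzero, because $\langle\delta\omega,M\rangle=2\sum_eq(e)\omega(e)>0$. It satisfies $H\delta\omega=\mu\,\delta\omega$. Hence $\mu\ge\gamma$. $\blacksquare$

### 4.2 From the Laplacian to fast chains

The kernel $q(e)G(e,e')$ is symmetric and nonnegative. Let $a>0$ be a form. Apply
$$2xy\le\frac{a(e')}{a(e)}x^2+\frac{a(e)}{a(e')}y^2$$
with $x=df(e)$ and $y=df(e')$ in the identity $\operatorname{Var}(f)=\langle df,G\,df\rangle$. We obtain
$$\operatorname{Var}(f)\le\sum_eq(e)\,\frac{Ga(e)}{a(e)}\,df(e)^2.\tag{9}$$
Different choices of $a$ give different chains.

**Proof of Theorem 2:** Take $a=dM=2$ and $\phi=H^{-1}(M-\pi(M))$. Then $d\phi=Ga>0$. Put
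$$Q(e)=\frac{q(e)\,d\phi(e)}{\operatorname{Var}(M)}.$$
We have $2\sum_eQ(e)=\langle dM,d\phi\rangle/\operatorname{Var}(M)=1$. By (9), the relaxation time is at most $\frac12\operatorname{Var}(M)$. Proposition 3 gives the matching lower bound. $\blacksquare$

**Remark 1.** This optimal process flips $v$ at rate $c_v\nabla_v\phi/\operatorname{Var}(M)$. It favors a flip in proportion to its time-integrated effect on the magnetization. By the duality in [SBXD06], Theorem 2 says that $M/2$ has the largest variance among all $1$-Lipschitz maps from the hypercube into Euclidean space. For real-valued maps this follows from Newman's covariance inequality [N80]. A related optimization for diffusions is studied in [CTZ24].

In discrete time the constraint must hold at every configuration, and we choose $a$ differently.

**Proposition 5.** *We have $\displaystyle\tau_2^\star\le\max_{\omega\ne0}\frac{\|S^*\omega\|^2}{\mathcal D(\omega)}$.*

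**Proof:** The maximum is the top eigenvalue $\lambda$ of $S^*GS$. This matrix is nonnegative and irreducible, so $\lambda$ has an eigenfunction $y>0$. Put
$$Q(e)=\frac{q(e)\,GSy(e)}{\lambda\,Sy(e)}.$$
Since $Sy(e)\ge y(\sigma)$ whenever $e\ni\sigma$,
$$\sum_{e\ni\sigma}Q(e)\le\frac{\pi(\sigma)\,S^*GSy(\sigma)}{\lambda\,y(\sigma)}=\pi(\sigma).$$
So $Q$ is feasible. Now apply (9) with $a=Sy$. $\blacksquare$

### 4.3 Traffic and divergence

We will estimate $S^*\omega$ with a product rule. For $\psi:V\to\mathbb R$, let $\psi\omega$ be the form with components $\psi(v)\omega_v$, and let
$$M_\psi=\sum_v\psi(v)\big(\sigma_v-\pi(\sigma_v)\big).$$
The function $M_\psi-\psi(v)\sigma_v$ does not depend on $\sigma_v$. So (6) gives
$$S^*(\psi\omega)=M_\psi\,\delta\omega-\delta\theta,\qquad\theta_v=\big(M_\psi-\psi(v)\sigma_v\big)\,\omega_v.\tag{10}$$
If $\omega_v=0$ for all $v\notin B$, then $\pi_B\delta\omega=\pi_B\delta\theta=0$. Writing $\operatorname{Var}_B$ for the variance given the spins outside $B$, Cauchy–Schwarz then gives
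$$\|\pi_BS^*(\psi\omega)\|\le\max_\sigma\big(\operatorname{Var}_BM_\psi\big)^{1/2}\,\|\delta\omega\|.\tag{11}$$

## 5 Fastest mixing for the critical Ising model

From now on $V$ is an $L$-square or a box with sides at most $L$. We may assume that $L$ is large. The masses of neighboring configurations are within constant factors of each other. Hence
$$c_v\asymp1,\qquad\|\omega\|^2\asymp\sum_v\|\omega_v\|^2,\qquad K(u,v)\asymp\|\nabla_u\omega_v\|^2,\qquad\tau_2(P_U)\asymp|V|/\gamma.$$

### 5.1 Localization

Fix an integer $1\le\ell\le L/2$. For $i$ in $\mathbb Z^2$, or in the torus, put
$$\psi_i(v)=\nu^{-1}\big(1-|v-i|/\ell\big)_+ .$$
Here $\nu\asymp\ell$ is chosen so that $\sum_i\psi_i(v)^2=1$. The support $U_i$ of $\psi_i$ in $V$ is a rectangle with sides less than $2\ell$, and $O(L^2)$ of these supports are nonempty.

The first estimate below is a version of the IMS localization formula [CFKS87]. Its gain of $\ell^2$ is akin to the gap amplification used in [AAV16, MSW25].

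**Proposition 6.** *For every form $\omega$,*
$$\sum_i\|\delta(\psi_i\omega)\|^2+\sum_{|u-v|\ge2\ell}K(u,v)\lesssim\mathcal D(\omega)+\ell^{-2}\|\omega\|^2,\tag{12}$$
$$\|dS^*\omega\|\lesssim L\,\mathcal D(\omega)^{1/2}+\|\omega\|\log L.\tag{13}$$

**Proof:** By (8) and $\sum_i\psi_i^2=1$,
$$\sum_i\mathcal D(\psi_i\omega)=\mathcal D(\omega)+\frac12\sum_{\{u,v\}}I(u,v)\sum_i\big(\psi_i(u)-\psi_i(v)\big)^2.$$
If $u$ and $v$ are not adjacent, then $m'_F=m_F$ and $I(u,v)=0$. If they are adjacent, then $|I(u,v)|\lesssim\|\omega_u\|^2+\|\omega_v\|^2$ and the inner sum is $O(\ell^{-2})$. So $\sum_i\mathcal D(\psi_i\omega)$ is bounded by the right side of (12).

Now expand each $\mathcal D(\psi_i\omega)$ by (7). If $|u-v|\ge2\ell$, then $\psi_i(u)\psi_i(v)=0$ for all $i$. After summing over $i$, the faces with directions $\{u,v\}$ therefore contribute exactly $K(u,v)+K(v,u)$. Dropping the other faces proves (12).

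For (13), write $\nabla_uS^*\omega=\sum_v\nabla_u(c_v\omega_v)$. The terms with $|u-v|\le1$ contribute a form of norm $O(\|\omega\|)$. Every other term equals $c_v\nabla_u\omega_v$. Group these terms into shells $2\ell\le|u-v|<4\ell$, with $\ell=1,2,4,\dots$. By Cauchy–Schwarz and (12), one shell contributes a form whose squared norm is at most a constant times
$$\ell^2\sum_{|u-v|\ge2\ell}K(u,v)\lesssim\ell^2\mathcal D(\omega)+\|\omega\|^2.$$
Summing the norms over the $O(\log L)$ shells gives (13). $\blacksquare$

### 5.2 A polynomial speedup

**Proof of Theorem 1(a):** Let $\mathcal D(\omega)=1$ and $R=S^*\omega$. By Proposition 5, it suffices to prove $\|R\|^2\lesssim L^{2-c}/\gamma$.

Proposition 4 gives $\|\omega\|^2\le1/\gamma$. Testing $H$ against $M$ and using Proposition 3 gives $\gamma\lesssim L^{-7/4}$. Hence (13) yields
$$\|dR\|\lesssim L^{1/8}\gamma^{-1/2}.$$

Take $\ell=\lfloor L^{1/(s_0+2)}\rfloor$, so that $\gamma\ell^2\lesssim1$. Put $R_i=S^*(\psi_i^2\omega)$. Then $R=\sum_iR_i$, and
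$$\|R\|^2=\sum_i\langle R,\pi_{U_i}R_i\rangle+\sum_i\langle h_{U_i}R,R_i\rangle.$$

For the first sum, apply (11) to the form $\psi_i\omega$ with weight $\psi_i$. Since $\psi_i\lesssim1/\ell$, the bound (1) gives
$$\|\pi_{U_i}R_i\|\lesssim\ell^{7/8}\|\delta(\psi_i\omega)\|.$$
By Cauchy–Schwarz over $i$ and (12), the first sum is at most a constant times
$$\|R\|\cdot L\ell^{7/8}(\gamma\ell^2)^{-1/2}=\|R\|\,L\,\ell^{-1/8}\gamma^{-1/2}.$$

For the second sum, apply (5) in each $U_i$. Every site lies in $O(\ell^2)$ of these sets, so
$$\sum_i\|h_{U_i}R\|^2\lesssim\ell^{s_0+2}\|dR\|^2\lesssim L^{5/4}/\gamma.$$
Since $\sum_v\psi_i(v)^2\le1$, Cauchy–Schwarz also gives $\sum_i\|R_i\|^2\lesssim\|\omega\|^2\le1/\gamma$. Thus the second sum is $O(L^{5/8}/\gamma)$.

Combining the two bounds,
$$\|R\|^2\lesssim\big(L^2\ell^{-1/4}+L^{5/8}\big)/\gamma.$$
This proves the claim with $c=1/(4s_0+8)$. $\blacksquare$

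### 5.3 Reduction to monotone flows

When all boundary conditions are treated together, it is enough to route bounded increasing functions. Write $L'=\lfloor0.51L\rfloor$.

**Proposition 7.** *Let $t\ge15/4$. Suppose that for all $L$, in every $L\times L$ or $L'\times L$ box, every increasing $g$ with values in $[0,1]$ admits a form $\omega$ with*
$$\omega\ge0,\qquad\delta\omega=g-\pi(g),\qquad\|S^*\omega\|^2\lesssim L^t.$$
*Then $\tau_2^\star\lesssim L^t$ on every $L$-square.*

**Proof:** Fix a box of one of the two shapes. Take an optimal pair $(\Psi,w)$ from Proposition 1, with $\pi(\Psi)=0$ and $\pi(w)=1$. Then $\|\Psi\|^2=\tau_2^\star$ and $|d\Psi|\le S\sqrt w$. For $g$ and $\omega$ as in the hypothesis,
$$|\pi(g\Psi)|=\Big|\sum_eq(e)\,\omega(e)\,d\Psi(e)\Big|\le\langle S^*\omega,\sqrt w\rangle\lesssim L^{t/2}.\tag{14}$$

Cover the box by two rectangles $A$ and $B$, obtained by shortening a side of length $L$ to $L'$ from either end. Their complements $W$ and $Z$ are at distance at least $0.01L$. On the event $\sigma_Z=\zeta$,
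$$\pi_B\pi_A\Psi=\pi\big(k(\sigma_W,\zeta)\,\Psi\big).$$
By Proposition 2 and (14), this vector has length $O(L^{t/2})$.

Let $\tau'$ be the largest optimal relaxation time among boxes of the shape of $A$. Applying Proposition 1 to the conditional measures gives $\|h_A\Psi\|^2\le\tau'$ and $\|h_B\Psi\|^2\le\tau'$. So (2) yields
$$\tau_2^\star\le3\tau'+CL^{t/2}(\tau_2^\star)^{1/2},\qquad\text{and hence}\qquad\tau_2^\star\le3.1\,\tau'+C'L^t.$$

Let $\tau(L)$ be the maximum of $\tau_2^\star$ over $L\times L$ boxes. Using the last inequality once in each direction gives
$$\tau(L)\le9.61\,\tau(L')+C''L^t.$$
Since $9.61\cdot0.51^{15/4}<0.78$, induction gives $\tau(L)\lesssim L^t$. On the torus, (4) and Proposition 1 give $\tau_2^\star\lesssim\tau(L-1)$. $\blacksquare$

### 5.4 The dynamical exponent

**Proof of Theorem 1(b):** The lower bound is Proposition 3, and $z$ is finite by (5). By [MSW25], $\gamma\lesssim(\log L/L)^2$ on tori of odd side $L$. Together with (4), this gives $z\ge2$.

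Fix $s>z$. Then $1/\gamma\lesssim L^s$ in every $L\times L$ box and, by (3), in every $L'\times L$ box. Work in one of these boxes. Let $g$ be increasing with values in $[0,1]$, and put
$$\phi=H^{-1}(g-\pi(g)),\qquad\omega=d\phi=G\,dg,\qquad R=S^*\omega.$$
By Proposition 4, $\omega\ge0$. Also $\delta\omega=g-\pi(g)$, so $\mathcal D(\omega)\le1$ and $\|\omega\|^2\lesssim L^s$. As $s\ge2$, (13) gives
$$\|dR\|\lesssim L^{s/2}\log L.\tag{15}$$

We also need a crude pointwise bound. Every configuration has mass at least $e^{-CL^2}$, so
$$\big|e^{-rH}(g-\pi(g))\big|\le\min\big(1,\,e^{CL^2-\gamma r}\big).$$
Integrating over $r\ge0$ gives $|\phi|\lesssim L^{s+2}$, and therefore $\omega\lesssim L^{s+2}$ on every edge.

Take $\ell=\lfloor L^{16/17}/2\rfloor$. Apply (10) to the form $\psi_i\omega$ with weight $\psi_i$, and sum over $i$. This gives $R=R'-\delta\theta$, where
$$R'=\sum_iM_{\psi_i}\,\delta(\psi_i\omega),\qquad\theta_v=\Big(\sum_i\psi_i(v)M_{\psi_i}-\sigma_v\Big)\omega_v.$$

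The bound (1) holds under every additional field. So the second derivative of $x\mapsto\log\pi(e^{xM_{\psi_i}})$ is $O(\ell^{7/4})$ for all real $x$. By Chernoff's bound, for any fixed $p$,
$$\max_i|M_{\psi_i}|\lesssim\ell^{7/8}\sqrt{\log L}$$
outside an event of probability at most $L^{-p}$. Both $R'$ and $\theta$ are bounded pointwise by a fixed power of $L$. For large $p$, the exceptional event therefore adds only $O(1)$ to their squared norms.

Using Cauchy–Schwarz over $i$, then (12), and the bound $\sum_i\psi_i(v)\lesssim\ell$, we obtain
$$\|R'\|^2\lesssim L^2\ell^{7/4}\log L\cdot\frac{L^s}{\ell^2},\qquad\|\theta\|^2\lesssim\ell^{15/4}L^s\log L.$$
Finally, $\|R\|^2=\langle R,R'\rangle-\langle dR,\theta\rangle$. With (15), this gives
$$\|R\|^2\le\|R'\|^2+2\|dR\|\,\|\theta\|\lesssim\big(L^2\ell^{-1/4}+\ell^{15/8}\big)L^s\log^2L\lesssim L^{s+30/17}\log^2L.$$
Since $s+30/17>15/4$, Proposition 7 applies with any $t>s+30/17$. Hence $z^\star\le s-4/17$. Now let $s\downarrow z$. $\blacksquare$

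### 5.5 The sharp order under dynamic scaling

We now build the flow one scale at a time. Its conditional mean traffic is controlled by the magnetization. The hypothesis is needed to keep the fluctuations of the traffic from growing faster than the mean.

**Proof of Theorem 3:** The lower bound is Proposition 3. For the upper bound, fix a large even integer $N$. For each $j\ge1$ and each box with sides at most $N^j$, we construct a linear map $J$ from functions to forms such that:

1. $J1=0$ and $\delta Jg=g-\pi(g)$;
2. $Jg\ge0$ whenever $g$ is increasing;
3. $\|S^*Jg\|\le\alpha_j\|g\|$, where $\alpha_j$ does not depend on the box.

We will show that $\alpha_j\lesssim N^{15j/8}$. The theorem then follows from Proposition 7 with $t=15/4$.

*Construction.* For $j=1$ take $J=Gd$. There are finitely many such boxes up to translation, so $\alpha_1<\infty$.

For $j\ge2$, take the blocks $B_i$ of Definition 1 with $\ell=N^{j-1}/2$. There are $O(N^2)$ nonempty blocks. Write $h_i=h_{B_i}$ and $H_\ell=\sum_ih_i$. By DS($s$), the inverse gap of $H_\ell$ is at most $T=C_0N^s$, where $C_0$ does not depend on $N$ or $j$. Put $\phi=H_\ell^{-1}(g-\pi(g))$. Then
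$$\|H_\ell\phi\|\le\|g\|,\qquad\sum_i\|h_i\phi\|^2\le T\|g\|^2.\tag{16}$$
If $g$ is increasing then so is $\phi$, because $e^{-rH_\ell}$ preserves increasing functions.

For each configuration outside $B_i$, apply the map of level $j-1$ in the box $B_i$ to the restriction of $\phi$. The results assemble into a form $J_i\phi$ that vanishes in all directions outside $B_i$. Conditioning does not change the ratios $c_v$ in (6), so $\delta J_i\phi=h_i\phi$. Hence
$$Jg=\sum_iJ_i\phi$$
satisfies properties 1 and 2.

*The mean traffic.* Split
$$S^*J_i=\pi_{B_i}S^*J_i+Y_i,\qquad Y_i=h_iS^*J_i.$$
By (11) with $\psi=\mathbf 1_{B_i}$, together with (1) and (16),
$$\sum_i\|\pi_{B_i}S^*J_i\phi\|\lesssim\ell^{15/8}\sum_i\|h_i\phi\|\le C(N)\,N^{15j/8}\|g\|.\tag{17}$$

*The fluctuations.* We have $Y_i=h_iY_ih_i$ and $\|Y_i\|\le\alpha_{j-1}$. We expand a square, in the manner of Knabe [K88].

Suppose first that $|i-i'|\ge3$. Then $B_i$ and $B_{i'}$ are disjoint and not adjacent. The operators $h_i$ and $Y_i$ act on the spins in $B_i$, with kernels that otherwise depend only on the spins adjacent to $B_i$. They therefore commute with $h_{i'}$ and $Y_{i'}$. It follows that
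$$\langle Y_i\phi,Y_{i'}\phi\rangle=\langle Y_ih_ih_{i'}\phi,\ Y_{i'}h_ih_{i'}\phi\rangle\le\alpha_{j-1}^2\|h_ih_{i'}\phi\|^2=\alpha_{j-1}^2\langle h_i\phi,h_{i'}\phi\rangle.$$

For each $i$ there are at most $25$ remaining indices $i'$, including $i$ itself. For these we use $\langle Y_i\phi,Y_{i'}\phi\rangle\le\alpha_{j-1}^2\|h_i\phi\|\,\|h_{i'}\phi\|$. Summing over all pairs and using (16),
$$\Big\|\sum_iY_i\phi\Big\|^2\le\alpha_{j-1}^2\Big(\|H_\ell\phi\|^2+50\sum_i\|h_i\phi\|^2\Big)\le\alpha_{j-1}^2(1+50T)\|g\|^2.$$

*Conclusion.* Together with (17), this shows that property 3 holds with
$$\alpha_j=(1+50C_0N^s)^{1/2}\,\alpha_{j-1}+C(N)\,N^{15j/8}.$$
Since $s<15/4$, we can choose $N$ so that $(1+50C_0N^s)^{1/2}\le\frac12N^{15/8}$. Then $\alpha_j\lesssim N^{15j/8}$, as required. $\blacksquare$

**Remark 2.** These results count transitions, as is usual in the fastest mixing problem. The transition probabilities depend on the whole configuration, and we give no efficient way to evaluate them. Whether a comparable speedup can be had with cheaply computable probabilities remains open. So does DS($s$) for some $s<15/4$, which would make $z^\star=7/4$ unconditional.

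## References

[AAV16] A. Anshu, I. Arad and T. Vidick. Simple proof of the detectability lemma and spectral gap amplification. *Phys. Rev. B* 93, 205142, 2016.

[BDX04] S. Boyd, P. Diaconis and L. Xiao. Fastest mixing Markov chain on a graph. *SIAM Review* 46, 2004.

[CFKS87] H. Cycon, R. Froese, W. Kirsch and B. Simon. *Schrödinger Operators*. Springer, 1987.

[CTZ24] T. Cui, X. Tong and O. Zahm. Optimal Riemannian metric for Poincaré inequalities and how to ideally precondition Langevin dynamics. Preprint, 2024.

[DHN11] H. Duminil-Copin, C. Hongler and P. Nolin. Connection probabilities and RSW-type bounds for the two-dimensional FK Ising model. *Comm. Pure Appl. Math.* 64, 2011.

[DSS23] J. Ding, J. Song and R. Sun. A new correlation inequality for Ising models with external fields. *Probab. Theory Related Fields* 186, 2023.

[G06] G. Grimmett. *The Random-Cluster Model*. Springer, 2006.

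[H73] B. I. Halperin. Rigorous inequalities for the spin-relaxation function in the kinetic Ising model. *Phys. Rev. B* 8, 4437, 1973.

[HS94] B. Helffer and J. Sjöstrand. On the correlation for Kac-like models in the convex case. *J. Stat. Phys.* 74, 1994.

[JPV22] V. Jain, H. T. Pham and T.-D. Vuong. Dimension reduction for maximum matchings and the fastest mixing Markov chain. arXiv:2203.03858.

[K88] S. Knabe. Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets. *J. Stat. Phys.* 52, 1988.

[KLT22] T. C. Kwok, L. C. Lau and K. C. Tung. Cheeger inequalities for vertex expansion and reweighted eigenvalues. *Proc. FOCS*, 2022.

[LS12] E. Lubetzky and A. Sly. Critical Ising on the square lattice mixes in polynomial time. *Comm. Math. Phys.* 313, 2012.

[MSW25] R. Masaoka, T. Soejima and H. Watanabe. Rigorous lower bound of the dynamical critical exponent of the Ising model. arXiv:2502.09908.

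[N80] C. M. Newman. Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74, 1980.

[NB00] M. P. Nightingale and H. W. J. Blöte. Monte Carlo computation of correlation times of independent relaxation modes at criticality. *Phys. Rev. B* 62, 1089, 2000.

[OZ22] S. Olesker-Taylor and L. Zanetti. Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816.

[R05] S. Roch. Bounding fastest mixing. *Electron. Commun. Probab.* 10, 2005.

[SBXD06] J. Sun, S. Boyd, L. Xiao and P. Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Review* 48, 2006.

[W66] T. T. Wu. Theory of Toeplitz determinants and the spin correlations of the two-dimensional Ising model. I. *Phys. Rev.* 149, 1966.
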